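# Dynamic Matching With Team Synergies

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies Wu's $n$ vs $n$ matchmaking model when the strength of a team is an arbitrary known function of its members, with $k$ possible values. If an adversary who sees the pool chooses the arrivals, then the greedy or the patient policy is exactly minimax optimal. If arrivals are i.i.d. from a known distribution, then for fixed $n$ and growing $k$, a mean wait of $(1+o(1))k/(2n)$ always suffices to make all but a vanishing fraction of the games fair. The constant $1/(2n)$ cannot be improved, and making every game fair can require a mean wait of $k/2$.

Key words: dynamic matching; market design; Kneser's theorem; hypergraph matching.

## 1 Introduction

In many competitive video games a team is not the sum of its players. One star may carry four weak teammates, and two players may be strong only when they are on the same side. Dehpanah et al [7] compare the sum, the minimum and the maximum of individual ratings on data from online games, and find that the maximum predicts outcomes best in most of their tests. A matchmaker who accounts for such effects faces a complicated notion of a fair game. We ask how much waiting this can cause.

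Our starting point is Wu [16]. There, one player of high or low skill arrives per period, and a game is fair if its two $n$-player teams have equally many high types. Wu shows that one of two policies is always optimal. The greedy policy ignores fairness and has mean wait $n-1/2$. The patient policy forms only fair games and has mean wait $n$. The analysis rests on the fact that any $2n+1$ players contain a fair game, and Wu names the restriction to two types as its main limitation.

We allow any set of types and any rule that assigns one of $k$ strengths to each team. The table shows the least achievable mean wait in the worst case over these models. The matchmaker knows the rule and, in the last two rows, the distribution of types. Here $0<\varepsilon\le1/2$ and $C$ is an absolute constant.

| Arrivals | Fair games | Lower bound | Upper bound |
|---|---|---|---|
| adversary who sees the pool | all | $n+k-3/2$ | $n+k-3/2$ |
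| i.i.d. | all | $n+k/2-1$ | $n+k-3/2$ |
| i.i.d. | a fraction $1-\varepsilon$ | $(1-\varepsilon)\frac{k}{2n}$ | $(1+\varepsilon)\frac{k}{2n}+(n/\varepsilon)^C$ |

The first row comes from recognizing Wu's fact about $2n+1$ players as the two-color case of the Lovász–Kneser theorem [12]. The last row is our main result. Its bounds nearly agree once $k$ exceeds a fixed power of $n/\varepsilon$. For comparison, fixing teams on arrival and queueing them by strength can cost about $nk/2$. All three lower bounds use the rule that a team is as strong as its best player. So in the first and last rows, no pattern of synergies is harder than this one, to leading order.

For strengths in $[0,1]$, i.i.d. arrivals and a penalty $\alpha$ per unit of imbalance, we also show that the worst-case optimal cost is $\sqrt{\alpha/(2n)}$ up to a factor $2+o(1)$, as $\alpha\to\infty$ with $n$ fixed.

The trade-off between waiting and match quality has been studied mostly for pairs and short cycles. Baccara, Lee and Yariv [3] characterize the optimal policy in a two-sided market with two types. Anderson et al [2] determine waiting times in random barter markets, and Kanoria [9] determines how costs scale in spatial markets. Our Lemma 3.4(a) uses a counting argument that is standard in this literature. For larger matches, Kerimov, Ashlagi and Gurvich [10] obtain constant regret on finite networks in general position, with a constant that depends on the network. Ahmadian et al [1] give competitive algorithms for forming groups under metric costs. Liu, Zhang and Zhang [11] give a 2-competitive rule when the cost of a match is a monotone function of queue lengths. Our upper bounds need none of this structure, and do not depend on the number of types or their probabilities. We know of no earlier tight bounds on waiting for general team strengths.

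We also draw on combinatorics. The best-player rule is the classical coloring of the Kneser graph, and Manurangsi and Suksompong [13] have applied the Lovász–Kneser theorem to a static allocation problem. We turn fractional matchings into integral ones in the manner of Kahn [8], using a theorem of Molloy and Reed [14] from the line of work begun by Rödl [15].

## 2 Model

At each time $t=1,2,\ldots$ one player joins the pool. Each player has a type in a standard Borel space $\Omega$, which the matchmaker observes. The strength of a team is given by a known symmetric measurable function
$$f:\Omega^n\to\{0,\ldots,k-1\}.$$
After each arrival the matchmaker may form games, each consisting of two disjoint teams from the pool. A game is *fair* if the two strengths are equal. Its imbalance is $I=0$ if it is fair and $I=1$ otherwise.

As in [16], a game costs $2n\alpha I$, and waiting costs 1 per player per period. A policy may randomize but cannot see the future. It must keep the pool below some finite bound of its own choice. Wu's problem is the case $k=2$ in which $f$ is the parity of the number of high types, since the best split of $2n$ players in that model has imbalance 0 or 1 according to this parity.

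Let $Q_t$ be the size of the pool at the end of period $t$, and put
$$W_T=\frac1T\,E\sum_{t\le T}Q_t,\qquad U_T=\frac{2n}{T}\,E[\text{total imbalance of the games formed by time }T].$$
The *mean wait*, the *unfair fraction* and the *cost* of a policy are
$$W=\limsup_T W_T,\qquad U=\limsup_T U_T,\qquad J=\limsup_T\,(W_T+\alpha U_T).$$

Let $e_i$ be the number of players left in the pool just after the $i$-th game is formed. That game is formed at time $2ni+e_i$, so
$$Q_t=(t\bmod 2n)+2n\cdot\#\{i:2ni\le t<2ni+e_i\}.$$
Since the $e_i$ are bounded,
$$W_T=n-\frac12+\frac{2n}{T}\,E\sum_{i\le T/2n}e_i+o(1).\tag{1}$$

The **greedy policy** forms a game whenever $2n$ players are present. The **patient policy** forms only fair games, and forms one as soon as it can. The **best-player rule** has $\Omega=\{0,\ldots,k-1\}$ and $f=\max$.

## 3 Minimax Optimal Policy

We begin with arbitrary arrival sequences.

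**Lemma 3.1.** *For every $f$ and every arrival sequence, the patient policy has $W\le n+k-3/2$.*

Proof of Lemma 3.1: Lovász [12] proved that if the $n$-subsets of a set of size $2n+k-1$ are colored with $k$ colors, then two disjoint subsets have the same color. So any $2n+k-1$ players contain a fair game. Hence $e_i\le k-1$ for all $i$, and (1) applies. $\square$

**Lemma 3.2.** *Under the best-player rule, an adversary who sees the pool can ensure the following for every policy and every $m$. If $F$ of the first $m$ games are fair, then $e_1+\cdots+e_m\ge(k-1)F$.*

Proof of Lemma 3.2: The adversary sends a nonzero type that is absent from the pool if there is one, and sends type 0 otherwise. The nonzero types in the pool are then always distinct, so a game is fair only if all its players have type 0.

Let $g_1,\ldots,g_F$ be the fair games among the first $m$, ordered by the arrival times $\tau_1<\cdots<\tau_F$ of their last members. Let $u_j$ be the number of unfair games formed before period $\tau_j$. A zero arrives at $\tau_j$, so the pool then holds $k-1$ nonzero players. Counting them, the players of those unfair games, and the players of $g_1,\ldots,g_j$, we get
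$$\tau_j\ge 2n(u_j+j)+k-1.$$
At most $u_j+j-1$ games are formed before period $\tau_j$. So game number $u_j+j$ is formed no earlier than $\tau_j$, and $e_{u_j+j}\ge k-1$. The indices $u_j+j$ are distinct and at most $m$. $\square$

The greedy policy costs at most $n-1/2+\alpha$. Combining this with (1) and the two lemmas gives:

**Theorem 3.3.** *Use the greedy policy if $\alpha\le k-1$ and the patient policy otherwise. For every $f$ and every arrival sequence, the cost is at most*
$$n-\tfrac12+\min\{\alpha,k-1\}.$$
*Under the best-player rule, an adversary who sees the pool forces every policy to pay at least this much.*

From now on the types are i.i.d. with a known distribution $\mu$. We first prove the lower bounds.

**Lemma 3.4.** *Consider the best-player rule with $k\ge2$.*

*(a) If $\mu$ is uniform, every policy has $W\ge(1-U)k/(2n)$ and $J\ge\min\{\alpha,k/(2n)\}$.*

*(b) For every $\eta\in(0,1/2)$ there is a $\mu$ under which every policy that forms only fair games has*
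$$W\ge(n-\tfrac12)(1-4n\eta)+(k-1)(\tfrac12-2\eta).$$

*(c) If $k\le 8n^2$, there is a $\mu$ under which every policy with $U\le1/4$ has $W\ge n-3/2+\sqrt{k-1}/26$.*

Proof of Lemma 3.4: (a) A fair game contains two players of the same type, and the later of them found that type in the pool on arrival. This happens at time $t$ with probability at most $E[Q_{t-1}]/k$. Hence $1-U_T\le 2nW_T/k+o(1)$, which gives both claims.

(b) Give each type $j\ge1$ probability $\eta^j$. Fix $j\ge1$, and let $N_t$ count the players of type $j$ in the pool after period $t$. Call a period exceptional if a game containing a type above $j$ is formed in it. The expected number of exceptional periods up to time $T$ is at most $2\eta^{j+1}T$.

In any other period, a lone player of type $j$ cannot leave. In such a period an arrival of type $j$ therefore moves $N$ from 0 to 1, and $N$ can leave 1 only through an arrival of type $j$. The number of entrances to state 1 exceeds the number of exits by at most one. So the time averages of the two probabilities satisfy
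$$P(N=0)\le P(N=1)+4\eta+o(1).$$
Type $j$ thus contributes at least $1/2-2\eta-o(1)$ to $W_T$.

In expectation, at least $(1/(2n)-2\eta)T-o(T)$ games contain only zeros. The players of any game wait at least $0+1+\cdots+(2n-1)=n(2n-1)$ periods in total. This gives the remaining term.

(c) Let $r=\sqrt{(k-1)/2}\le2n$. An arrival is nonzero with probability $r/(2n)$, and is then uniform on $\{1,\ldots,k-1\}$. Put $w=W_T-(n-1/2)$, which by (1) is the mean of the $e_i$. We omit $o(1)$ terms.

Let $Y_i$ count the nonzero arrivals in periods $2n(i-1)+1,\ldots,2ni$. At most $e_{i-1}$ of them are used before game $i$, and at most $e_i$ remain after it. So if game $i$ contains only zeros, then $Y_i<r/2$ or $e_{i-1}+e_i\ge r/2$. By the inequalities of Chebyshev and Markov, the fraction of such games is at most $(4+4w)/r$.

Every other fair game contains two equal nonzero types. The players of a game have distinct waiting times, so players in their first $2n-1$ periods of waiting account for at least $n-1/2$ of $W_T$. Older players therefore account for at most $w$, and the pool holds on average at most $r+w$ nonzero players. As in (a), the fraction of these games is at most $r(r+w)/(k-1)=1/2+w/(2r)$.

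Thus $3/4\le 1/2+(4+4.5w)/r$, which gives $w\ge(r-16)/18$ and proves the claim. $\square$

We now construct a policy that matches Lemma 3.4(a) for every $f$ and $\mu$. The lower bound suggests its form. Only two players per game should have to find each other among the $k$ strengths, and every arrival should be eligible to be one of the two. We show that nearly every team either has one member who predicts its strength, or can be cut into two parts neither of which does. Teams of the second kind can be recombined into fair games quickly. For the first kind, only the predicting member has to wait.

Until the end of Lemma 3.9 we assume $n\ge2$ and $0<\varepsilon\le1/2$. Constants in $O(\cdot)$ are absolute. We may assume that $\mu$ has no atoms, since the matchmaker can append an independent uniform number to each type.

For a distribution $\nu$ on types, write
$$p(c\mid x_1,\ldots,x_j)=P\big(f(x_1,\ldots,x_j,X_{j+1},\ldots,X_n)=c\big),$$
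where the $X_i$ are i.i.d. from $\nu$. Fix $0<\beta\le\delta\le1$, and consider an ordered team $(x_1,\ldots,x_n)$ of strength $c$. Its $j$-th member is a *captain* if $p(c\mid x_j)\ge\beta$. An index $1\le j<n$ is a *cut* if
$$p(c\mid x_1,\ldots,x_j)<\delta\quad\text{and}\quad p(c\mid x_{j+1},\ldots,x_n)<\delta.$$

**Lemma 3.5.** *A team drawn i.i.d. from $\nu$ has neither a captain nor a cut with probability at most $n\beta/\delta^2$.*

Proof of Lemma 3.5: We look for a pivotal member, as in Barberà's proof of Arrow's theorem [4]. Suppose the team has strength $c$, no captain and no cut. Let $j\ge1$ be least with $p(c\mid X_1,\ldots,X_j)\ge\delta$. Then $j>1$, and $j-1$ is not a cut. Hence
$$p(c\mid X_1,\ldots,X_j)\ge\delta,\qquad p(c\mid X_j,\ldots,X_n)\ge\delta,\qquad p(c\mid X_j)<\beta.$$
Now fix $j$ and $c$, and condition on $X_j=x$. The first two events are independent, and by Markov's inequality each has probability at most $p(c\mid x)/\delta$. The probability that all three hold for some $c$ is therefore at most
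$$\sum_{c:\,p(c\mid x)<\beta}p(c\mid x)^2/\delta^2\le\beta/\delta^2.$$
Summing over $j$ completes the proof. $\square$

From here on, "the captain" of a team means its first captain, and
$$\delta=\frac{\varepsilon^{14}}{16n^4},\qquad \beta=\frac{\varepsilon\delta^2}{n},\qquad L=\lceil 2n^2/\varepsilon^2\rceil,\qquad S=L^2.$$

Captains may all come from a small part of the population, as they do under the best-player rule. Few arrivals would then be eligible to act as one. We correct this by drawing teams from suitable groups.

**Lemma 3.6.** *There are distributions $\mu_1,\ldots,\mu_S$ with average $\mu$ and the following property. Choose a group $s$ uniformly, draw a team i.i.d. from $\mu_s$, and define captains using $\nu=\mu_s$. On the event that a captain exists, the captain's type has a $\mu$-density $\tilde h$ with $\int(\tilde h-1)_+\,d\mu\le\varepsilon$.*

Proof of Lemma 3.6: We use Blackwell's approachability argument [5]. We choose $L$ partitions of $\Omega$, each into $L$ cells of measure $1/L$. The $\mu_s$ are the conditional distributions on the cells.

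Let $h_j$ be the captain's density when the cell is chosen uniformly from the $j$-th partition. Each member of the team has law $\mu$, so $0\le h_j\le n$. Put
$$\varphi_j=\Big(\sum_{i\le j}(h_i-1)\Big)_+\le Ln.$$
Choose partition $j+1$ by sorting types according to $\varphi_j$. Thus $t_{l-1}\le\varphi_j\le t_l$ on its $l$-th cell, where $0=t_0\le\cdots\le t_L=Ln$. The captain lies in a given cell with probability at most $1/L$, so
$$\int\varphi_j(h_{j+1}-1)\,d\mu\le\sum_l\frac{t_l-t_{l-1}}{L}=n.$$
Since $\varphi_{j+1}\le|\varphi_j+h_{j+1}-1|$, each step increases $\int\varphi_j^2\,d\mu$ by at most $2n+n^2\le2n^2$. Finally $(\tilde h-1)_+=\varphi_L/L$, and its square has integral at most $2n^2/L\le\varepsilon^2$. The Cauchy–Schwarz inequality gives the claim. $\square$

The next lemma is our tool for recombining parts of teams. For a measure $\Gamma$ on a product space, $|\Gamma|$ is its mass and $\Gamma_A$ is its marginal on a set $A$ of coordinates.

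**Lemma 3.7.** *Let $r\in\{3,4\}$. Take $r$ independent lists, where list $i$ has $m$ i.i.d. entries with law $P_i$. Let $\Gamma$ be a measure concentrated on a set $F$ of $r$-tuples, with $\Gamma_{\{i\}}\le P_i$ for each $i$. Suppose there are probability measures $\lambda_i$ such that*
$$\Gamma_A\le\varepsilon^{10}m^{|A|-1}\bigotimes_{i\in A}\lambda_i\qquad\text{whenever }|A|\ge2.\tag{2}$$
*Then we can select disjoint tuples in $F$, each with one entry from every list, whose expected number is at least $(|\Gamma|-O(\varepsilon))m$.*

Proof of Lemma 3.7: By the Hahn decomposition of $P_i-\varepsilon\lambda_i$, we have $\lambda_i\le P_i/\varepsilon$ outside a set of $P_i$-measure at most $\varepsilon$. Remove from $\Gamma$ the tuples that meet these sets, losing mass at most $4\varepsilon$. The remaining measure has a density $g$ with respect to $\bigotimes P_i$. Its marginal densities satisfy $g_{\{i\}}\le1$, and $g_A\le\varepsilon^6m^{|A|-1}$ for $|A|\ge2$.

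Let $\Delta=\lceil\varepsilon^{-5}\rceil$, so that $\Delta\varepsilon^6\le2\varepsilon\le1$. Given the lists, make each tuple of entries an edge independently with probability $\Delta g/m^{r-1}$. The expected number of edges is at least $(|\Gamma|-4\varepsilon)\Delta m$.

Two tuples that share exactly the entries in positions $A$ are conditionally independent given those entries. For $2\le|A|<r$, the expected number of ordered pairs of edges of this kind is therefore at most
$$m^{2r-|A|}\,\Delta^2m^{-2(r-1)}\,E[g_A^2]\le\Delta^2\varepsilon^6m\le2\varepsilon\Delta m.\tag{3}$$
There are at most ten such sets $A$.

Now fix one entry and condition on its value. Its expected degree is at most $\Delta$. Two tuples through it are conditionally independent unless they share another entry. By (3) and symmetry among the $m$ entries of its list, the conditional variance of its degree has mean at most $\Delta+20\varepsilon\Delta\le11\Delta$. The expected excess of its degree over $\Delta$ is thus at most $\sqrt{11\Delta}$.

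Delete one edge from each pair counted in (3), and delete the excess edges at each entry. This removes $O(\varepsilon\Delta m)$ edges in expectation. The remaining hypergraph has maximum degree at most $\Delta$, and any two edges share at most one vertex.

Molloy and Reed [14] proved that the edges of every $r$-uniform hypergraph with these two properties can be partitioned into $\Delta+O(\Delta^{1-1/r}\log^4\Delta)$ matchings; see also [6, Theorem 2.9]. This number is at most $\Delta+O(\Delta^{4/5})=(1+O(\varepsilon))\Delta$. We select the largest of these matchings. $\square$

A *random team* will mean a group $s$ and a team drawn as in Lemma 3.6, classified as follows.

- If it has a captain, of type $x$, we call it *led* with probability $1/\max\{1,\tilde h(x)\}$. A led team of strength $c$ yields a *captain record* $(s,x,c)$ and a *crew*, which consists of $s$ and the other $n-1$ members.
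- If it has no captain but has a cut, we call it *split*. With $j$ its first cut, it yields a *front* $(s,j,X_1,\ldots,X_j)$ and a *back* $(s,j,X_{j+1},\ldots,X_n)$.

Let $a$ and $d$ be the probabilities of being led and split. Lemmas 3.5 and 3.6 give $a+d\ge1-2\varepsilon$. On the event that the team is led, the captain's type has $\mu$-density $h=\min\{\tilde h,1\}$.

Let $H_c$ be the joint law of the captain record and the crew, restricted to the event that the team is led and has strength $c$. Let $a_c$ be its mass and $\pi_c$ its first marginal. Define a measure of mass $a$ on pairs of captain records by
$$\Pi=\sum_c\pi_c\otimes\pi_c/a_c.$$
Here and below, terms of mass zero are omitted. Finally, put
$$M=4\lfloor\varepsilon^3k/(8n^2)\rfloor.$$

**Lemma 3.8.** *Let $k\ge(n/\varepsilon)^{C_0}$, for a sufficiently large absolute constant $C_0$. Take $M$ i.i.d. random teams. Independently, take a list of $M/2$ i.i.d. entries, each a pair drawn from $\Pi$ or, with probability $1-a$, a blank. From the pairs, crews, fronts and backs we can form disjoint fair games whose expected number is at least $(1-O(\varepsilon))M/2$.*

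Proof of Lemma 3.8: The numbers $S$, $1/\delta$ and $1/\beta$ are bounded by fixed powers of $n/\varepsilon$, and $M/4\ge\varepsilon^3k/(16n^2)$. We treat the two kinds of teams separately.

(I). *Led teams.* Apply Lemma 3.7 with $r=3$ and $m=M/2$. The lists are the pairs, the crews of the first $M/2$ teams, and the crews of the other teams. A team that is not led contributes a blank.

Let $b_c$ be the probability that a random team has strength $c$, and set
$$\Gamma=\sum_{c:\,a_c\ge\varepsilon b_c}H_c\otimes H_c/a_c,$$
reading the two captain records as one coordinate. This measure is concentrated on fair games and has mass at least $a-\varepsilon$. Its three marginals are dominated by the laws of the lists.

Let $\sigma_c$ be the law of $(s,X_1,c)$ restricted to the event that the strength is $c$. It gives mass $S^{-1}p(c\mid x)\mu_s(dx)$ to $(s,dx,c)$, where $p$ is computed from $\mu_s$. Let $\rho$ be the law of $(s,X_2,\ldots,X_n)$. A captain occupies one of $n$ positions and satisfies $p(c\mid x)\ge\beta$, so
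$$H_c\le(nS/\beta)\,\sigma_c\otimes\rho.$$
With the probability measure $\lambda_1=\sum_c\sigma_c\otimes\sigma_c/b_c$, we get
$$\Gamma\le\varepsilon^{-1}(nS/\beta)^2\,\lambda_1\otimes\rho\otimes\rho.$$
The same factor bounds every marginal, so (2) holds for large $C_0$. We obtain at least $(a-O(\varepsilon))M/2$ games in expectation.

(II). *Split teams.* Divide the teams into four quarters, and apply Lemma 3.7 with $r=4$ and $m=M/4$. The lists are the fronts of quarter 1, the backs of quarter 2, the fronts of quarter 3 and the backs of quarter 4, again with blanks.

Let $K_c$ be the joint law of the front and the back, restricted to split teams of strength $c$, and let $d_c$ be its mass. Set
$$\Gamma=\sum_{c:\,d_c\ge\varepsilon/k}K_c\otimes K_c/d_c.$$
This measure is concentrated on fair games and has mass at least $d-\varepsilon$. Its four marginals are dominated by the laws of the lists.

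Let $\lambda$ and $\lambda'$ be the laws of the two parts of a random team divided at an independent uniform index. Then $\sum_cK_c\le Sn^2\,\lambda\otimes\lambda'$, and the marginals of $\sum_cK_c$ are at most $n\lambda$ and $n\lambda'$. By the definition of a cut, the marginals of each single $K_c$ are at most $n\delta\lambda$ and $n\delta\lambda'$. Relative to the corresponding product of $\lambda$'s and $\lambda'$'s, the density of $\Gamma_A$ is therefore at most:

- $Sn^2$, if $A=\{1,2\}$ or $A=\{3,4\}$;
- $(k/\varepsilon)n^2\delta$, for every other $A$ of size two;
- $(k/\varepsilon)S^2n^4$, if $|A|\ge3$.

The second bound equals $\varepsilon^{13}k/(16n^2)\le\varepsilon^{10}m$. For large $C_0$, the first is at most $\varepsilon^{10}m$ and the third is at most $\varepsilon^{10}m^2$. So (2) holds, and we obtain at least $(d-O(\varepsilon))M/4$ games in expectation. Exchanging quarter 1 with 2 and quarter 3 with 4 gives the same bound for the remaining fronts and backs.

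The three applications use disjoint players, and $a+d\ge1-2\varepsilon$. $\square$

It remains to produce these teams and pairs from the arrivals. The **bench policy** does so in epochs, each consisting of $\lceil1/\varepsilon\rceil$ blocks of $nM$ periods. An epoch lasts at most $\varepsilon^2k/n$ periods. Whenever a step lacks a player or a pair, the matchmaker simulates an independent one with the required distribution. We call simulated players *placeholders*.

The bench has $\lceil\varepsilon ka_c\rceil$ seats for strength $c$, hence at most $(1+\varepsilon)k$ seats. In its *reference law*, a seat for strength $c$ is occupied with probability $1/(2n)$, by a player whose record has law $\pi_c/a_c$. We initialize the seats independently in this law, using placeholders.

*Step 1: visit the bench.* An arrival of type $x$ receives a captain record with probability $h(x)\le1$. The record is drawn from the conditional law of $\sum_c\pi_c$ given $x$. A player whose record has strength $c$ visits a uniformly chosen seat for $c$.

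- If the seat is occupied, the visitor and the occupant leave the bench as a pair.
- If it is empty, the visitor sits down with probability $1/(2n-1)$.

All arrivals who neither sit nor join a pair are *free*. There is one exception to this step. If the chosen seat was already visited in the current epoch, the player is set aside. A placeholder with the same record then takes his place and visits a new, single-use seat drawn from the reference law.

*Step 2: refill the block.* Replace each non-free arrival of the block by an unused captain of a led team from the previous block of the same epoch, taking these captains in order. When there is none, use a placeholder with law $h\mu/a$.

*Step 3: draw teams.* Assign each of the resulting $nM$ players to group $s$ with probability $S^{-1}(d\mu_s/d\mu)(x)$, where $x$ is his type. Draw $s_1,\ldots,s_M$ independently and uniformly. Fill team $i$ with the next $n$ players of group $s_i$, and classify it as above.

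*Step 4: plan games.* Make $M/2$ slots. Independently, leave each blank with probability $1-a$, and otherwise fill it with the next pair formed in this block. Plan fair games by Lemma 3.8.

At the end of the epoch, form every planned game that contains no placeholder. Then match the other real players who are not on the bench arbitrarily, leaving fewer than $2n$ of them for the next such cleanup. The planned games are disjoint, because Lemma 3.8 does not use the captains that Step 2 passes on.

**Lemma 3.9.** *If $k\ge(n/\varepsilon)^{C_0}$, for a sufficiently large absolute constant $C_0$, the bench policy has $W\le(1+O(\varepsilon))k/(2n)$ and $U=O(\varepsilon)$.*

Proof of Lemma 3.9: We first show that at the start of every epoch the seats are independent and in the reference law. Suppose this holds for one epoch, and condition on which seat, if any, each of its arrivals chooses. Each seat is updated at most once. The visitors' records are independent, with law $\pi_c/a_c$ at a seat for $c$. An updated seat is occupied with probability
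$$\Big(1-\frac1{2n}\Big)\frac1{2n-1}=\frac1{2n}.$$
So the claim holds for the next epoch.

The pool consists of players seated at the start of the epoch, arrivals of the epoch, and fewer than $2n$ others. It is therefore bounded, and
$$W\le\frac{(1+\varepsilon)k}{2n}+\frac{\varepsilon^2k}{n}+2n=(1+O(\varepsilon))\frac{k}{2n}.$$

Next we check the hypotheses of Lemma 3.8. Within an epoch, every visit meets a fresh seat in the reference law, so the outcomes of Step 1 are i.i.d. Regardless of his record, a visitor sits with probability $1/(2n)$ and joins a pair with probability $1/(2n)$.

Free players thus contribute the measure $(1-h/n)\mu$ to each position in a block. By induction over the blocks of the epoch, the replacements in Step 2 are i.i.d. with law $h\mu/a$ and independent of the current block's outcomes. A position is replaced with probability $a/n$. The refilled block is therefore i.i.d. with law
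$$(1-h/n)\mu+(a/n)\,h\mu/a=\mu,$$
and Step 3 produces $M$ i.i.d. random teams.

Now condition on which arrivals of the block are free, sit, or join a pair. The pairs are i.i.d. with law $\Pi/a$. They are independent of the free players and of the outcomes in earlier blocks of the epoch. Hence the sequence of pairs, extended indefinitely by placeholders, is independent of the teams. Lemma 3.8 applies, and each block plans at least $(1-O(\varepsilon))M/2$ fair games in expectation.

Each placeholder cancels at most one planned game. The initial placeholders do not affect long-run averages. The expected numbers of the others, per block, are as follows.

- An arrival chooses any given seat with probability at most $1/(\varepsilon k)$. So it repeats an earlier visit with probability at most $\varepsilon/n$, and Step 1 uses at most $2\varepsilon M$ placeholders.
- Step 2 uses at most $M$ in the first block of an epoch, which averages to at most $\varepsilon M$ per block.
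- In the later blocks of Step 2, and in Step 4, supply and demand are binomial with equal means of at most $M$. The expected shortage is $O(\sqrt M)$.
- In Step 3, the supply and demand for each group have equal means and variances at most $n^2M/S$. The total expected shortage is $O(n\sqrt{SM})$.

For large $C_0$ the total is $O(\varepsilon M)$. In the long run the policy forms $M/2$ games per block, so $U=O(\varepsilon)$. $\square$

We apply Lemma 3.9 with $\varepsilon$ divided by a suitable constant. When $k$ is too small for that lemma, we use Lemma 3.1 instead. When $n=1$, the patient policy holds a player of strength $c$ only if an odd number of such players have arrived, so it has $W\le k/2$.

Let $V(n,k,\alpha)$ be the supremum, over all $\Omega$, $f$ and $\mu$, of the infimum of $J$ over policies. Together with Lemma 3.4 and the bound for the greedy policy, we have proved:

**Theorem 3.10.** *There is an absolute constant $C$ such that the following holds for all $n\ge1$, $k\ge2$ and $0<\varepsilon\le1/2$, when arrivals are i.i.d. and $f$ and $\mu$ are known.*

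*(a) For every $f$ and $\mu$, some policy has*
$$U\le\varepsilon\quad\text{and}\quad W\le(1+\varepsilon)\frac{k}{2n}+(n/\varepsilon)^C.$$
*For some $f$ and $\mu$, every policy with $U\le\varepsilon$ has $W\ge(1-\varepsilon)k/(2n)$.*

*(b) If every game must be fair, the worst case of the optimal mean wait lies between $n+k/2-1$ and $n+k-3/2$.*

*(c) For every $\alpha\ge0$,*
$$\min\Big\{\alpha,\frac{k}{2n}\Big\}\le V(n,k,\alpha)\le\min\Big\{\alpha+n,\ (1+\varepsilon)\frac{k}{2n}+(n/\varepsilon)^C+\varepsilon\alpha\Big\}.$$

We note three consequences. First, let $\kappa=1/(4C+2)$ and take $\varepsilon=k^{-3\kappa}$. As $k\to\infty$ with $n\le k^\kappa$ and $\alpha\le k^{1+\kappa}$,
$$V(n,k,\alpha)=(1+o(1))\min\{\alpha,k/(2n)\}+O(n).$$
In this range, independence moves the penalty at which one should abandon the greedy policy from $k-1$ to about $k/(2n)$. The new threshold falls as teams grow, in the same direction as Wu's.

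Second, the choice between greedy and patient is no longer enough. Fix $n\ge2$, let $\alpha=k$ and let $k\to\infty$. By Lemma 3.4, the greedy policy has worst-case cost $(1+o(1))k$, and forming only fair games has worst-case cost at least $k/2$. Both exceed $V$ by a factor of at least $n-o(1)$.

Third, large teams do not remove the cost of fairness. By Lemma 3.4(c), making three quarters of the games fair can require an extra wait of order $\sqrt k$, however large $n$ is.

The results extend to real strengths. Let $f$ take values in $[0,1]$, and let the imbalance $I$ of a game be the absolute difference of its two strengths. Let $V(n,\alpha)$ be the worst-case optimal cost under i.i.d. arrivals, with $f$ and $\mu$ known.

**Theorem 3.11.** *There is an absolute constant $C$ such that for all $n\ge1$, $\alpha\ge1$ and $0<\varepsilon\le1/2$,*
$$\sqrt{\frac{\alpha}{2n}}\le V(n,\alpha)\le(2+\varepsilon)\sqrt{\frac{\alpha}{2n}}+(n/\varepsilon)^C.$$

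Proof of Theorem 3.11: For the upper bound, round strengths to $k=\lceil\sqrt{2n\alpha}\rceil$ equal intervals. Apply Theorem 3.10(a) with $\varepsilon^2/n$ in place of $\varepsilon$. Games that are fair after rounding have imbalance at most $1/k$.

Instead of forming the other games, move their players to a second pool. Run the patient policy there, with strengths rounded to $k'=\lceil\varepsilon k/n\rceil$ equal intervals. By the proof of Lemma 3.1, this pool holds at most $2n+k'$ players. The mean imbalance over all games is at most
$$\frac1k+\frac{\varepsilon^2}{nk'}\le\frac{1+\varepsilon}{k}.$$
The cost is thus at most $(1+3\varepsilon)k/(2n)+(1+\varepsilon)\alpha/k+(n/\varepsilon)^{O(1)}$. Dividing $\varepsilon$ by four gives the claim.

For the lower bound, take uniform types on $[0,1]$ and $f=\max$. Let $D_t$ be the distance from the $t$-th arrival to the nearest type in the pool, with $D_t=\infty$ if the pool is empty. Consider the best player of each team in a game. If the later of the two arrived at time $t$, then for every $z>0$,
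$$I\ge D_t\ge z-(z-D_t)_+.$$
Different games give different times $t$, and $E(z-D_t)_+\le z^2E[Q_{t-1}]$. Hence $U_T\ge z-2nz^2W_T-o(1)$. Taking $z=(2n\alpha)^{-1/2}$ gives $J\ge\alpha z=\sqrt{\alpha/(2n)}$. $\square$

## 4 Discussion

The bench policy suggests a design rule for games with strong synergies. A matchmaker should not hold complete teams while they wait for opponents. It should hold single players whose presence predicts a team's strength, and choose their teammates only after an opposing captain has appeared. It should also let almost anyone be a captain, by surrounding that player with suitable teammates. Theorem 3.3 provides a fallback that needs no knowledge of the arrival process.

The saving in Theorem 3.10 depends on the randomness of arrivals, and not merely on the absence of an adaptive adversary. Suppose the player arriving at time $t$ has type $t$, and a team's strength is its largest type modulo $k$. In any fair game one whole team has then waited at least $k$ periods, so $W\ge(1-U)k/2$.

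Our guarantees are minimax, and a particular $f$ and $\mu$ may allow a much lower cost. The exponent $C$ is large, and we have not considered the computational cost of the policies. Three gaps remain. Theorem 3.10(b) and Theorem 3.11 each leave a factor of about two. Also, when $k\le8n^2$, the worst-case extra wait needed to make three quarters of the games fair under i.i.d. arrivals is only known to lie between orders $\sqrt k$ and $k$.
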